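# On the Optimality of Agglomerative Lossy Compression for Subspace Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lossy compression offers a principled definition of a good clustering: it is the partition that encodes the data in the fewest bits. Agglomerative lossy compression (ALC) searches for this partition by greedy merging. Whether it finds the optimum has been open since its introduction in 2007. We answer this question in two parts. First, at any fixed distortion, ALC collapses on *every* sufficiently large bounded data set: all but a bounded number of points end in one group. Second, we locate the failure exactly for noisy random samples from subspaces that meet only at the origin. Over a wide range of distortions, the true segmentation is the unique global minimiser of the coding length. Within this range, ALC finds it when the squared distortion is below $D\sin^2\theta/(2\log N)$ and fails above this value, up to a factor arbitrarily close to one. Here $N$ is the sample size, $D$ the ambient dimension and $\theta$ the smallest angle between subspaces. Capping one term of the merge score removes the failure and introduces no new parameter.

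## 1 Introduction

Many data sets are mixtures of a few low-dimensional structures. Point trajectories of rigidly moving objects, for example, lie near a union of linear subspaces (Vidal, 2011). Separating such structures without labels is difficult because their number and dimensions are usually unknown.

Ma, Derksen, Hong and Wright (2007) proposed to resolve these unknowns together through lossy coding. Each group pays for the bits needed to describe its points up to a distortion $\epsilon$, and for the bits that record membership. Their algorithm, now called agglomerative lossy compression (ALC), starts from singletons and repeatedly makes the merge that saves the most bits. It became a standard method for image and motion segmentation (Yang et al., 2008; Rao et al., 2010). Its coding rate is also the basis of maximal coding rate reduction and the networks derived from it (Yu et al., 2020; Chan et al., 2022; Buchanan et al., 2026).

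The algorithm has nevertheless lacked a theory. Ma et al. observed that it typically finds the correct segmentation and that its output changes abruptly with $\epsilon$. They left the explanation of both observations open. Vidal's survey lists the absence of an optimality proof as a drawback of the method. The basic question is: *when does greedy compression find the shortest code, and is that code the correct segmentation?*

Our contributions are as follows.

- **Greedy compression collapses on every large bounded data set.** At fixed distortion, all but $O(1)$ points end in one group. No distributional assumption is needed.

- **The objective is correct, and ALC minimises it up to a sharp threshold.** In a noisy union-of-subspaces model, the true segmentation is the unique minimiser over all partitions into any number of groups. We determine the distortion at which ALC stops finding it, including the leading constant. To our knowledge, this is the first recovery or optimality guarantee for ALC.

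- **A capped merge score restores optimality.** The modified algorithm returns the exact minimiser of the original objective on both sides of the threshold.

## 2 Method

We first recall the objective and the algorithm, and then define the statistical model. Logarithms are natural, and repeated data points count as distinct.

### 2.1 The coding length objective

Let $X$ consist of $N$ points in $\mathbb R^D$. Put $\lambda=D/\epsilon^2$ and $\sigma=\lambda^{-1/2}$. For a nonempty group $A\subseteq X$, define

$$
M_A=\frac1{|A|}\sum_{x\in A}xx^\top,\qquad R(A)=\frac12\log\det(I+\lambda M_A),
$$

$$
\ell(A)=(|A|+D)\,R(A)+|A|\log\frac N{|A|}. \tag{1}
$$

The coding length of a partition is the sum of $\ell(A)$ over its groups. The number of groups is unrestricted.

### 2.2 The greedy algorithm

The *gain* of a merge is $g(A,B)=\ell(A)+\ell(B)-\ell(A\cup B)$. ALC starts from singletons, merges a pair of maximal gain, and stops when no gain is positive. Ties are broken arbitrarily.

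For $a=|A|$ and $b=|B|$, Equation (1) gives

$$
g(A,B)=H(a,b)-(a+b)J(A,B)+D\big[R(A)+R(B)-R(A\cup B)\big], \tag{2}
$$

where

$$
H(a,b)=a\log\frac{a+b}a+b\log\frac{a+b}b,\qquad
J(A,B)=R(A\cup B)-\frac{aR(A)+bR(B)}{a+b}.
$$

We call $H$ the *membership reward*. The term $J$ is the coding rate reduction of the pair, and is nonnegative by concavity of $\log\det$.

### 2.3 A noisy union of subspaces

Fix $K\ge2$ nonzero subspaces $S_1,\dots,S_K$ of $\mathbb R^D$, with $S_j\cap S_k=\{0\}$ for $j\ne k$. They may have different dimensions and need not be linearly independent. Fix also $p>0$.

Class $X_k$ has $N_k\ge pN$ points. Its clean points $z_i$ are drawn independently and uniformly from the unit sphere of $S_k$. The observations $x_i$ are arbitrary unit vectors with

$$
\|x_i-z_i\|\le\kappa\sigma. \tag{3}
$$

Thus the noise may be adversarial, and its size is proportional to the distortion.

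Let $s_{jk}=\min\{\operatorname{dist}(z,S_k)^2:z\in S_j,\ \|z\|=1\}$ be the squared sine of the smallest principal angle between $S_j$ and $S_k$. Put $s=\min_{j\ne k}s_{jk}=\sin^2\theta$. Let $s_*$ be the least $t$ for which the graph with edges $\{jk:s_{jk}\le t\}$ is connected. Then $0<s\le s_*\le1$, and $s_*=s$ when $K=2$.

## 3 Greedy compression collapses on every large data set

Our first result applies to a family of objectives. Suppose that each point has a statistic $t(x)$ in a compact convex subset $\mathcal T$ of a Euclidean space. Write $t_A$ for its mean over $A$, and consider

$$
\ell(A)=|A|\,F(t_A)+G(t_A)+|A|\log\frac N{|A|}. \tag{4}
$$

**Theorem 3.1 (Universal collapse).** *Let $F$ and $G$ be Lipschitz on $\mathcal T$, with $F$ concave and $G\ge0$. There is a constant $C_0=C_0(\mathcal T,F,G)$ such that, on every data set, greedy merging for (4) ends with a group of at least $N-C_0$ points.*

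*In particular, this holds for ALC on data of norm at most $\varrho$, with $C_0$ depending only on $D$, $\epsilon$ and $\varrho$.*

For ALC, take $t(x)=xx^\top$, $F(M)=\frac12\log\det(I+\lambda M)$ and $G=DF$. The theorem also covers the nonzero-mean coding length of Ma et al. In that case $t(x)=(x,xx^\top)$,

$$
F(\mu,M)=\tfrac12\log\det\big(I+\lambda(M-\mu\mu^\top)\big),\qquad
G=DF+\tfrac D2\log\big(1+\|\mu\|^2/\epsilon^2\big).
$$

**Meaning and scope.** At fixed distortion, ALC is inconsistent for every bounded mixture with two or more components, however well separated they are. Adding any point to a group of size $m$ costs $O(1)$ in coding rate, but earns a membership reward of about $\log m$. A sufficiently large group therefore outbids every attempt to start another one. The proof shows that such a group must appear and that two of them cannot grow in parallel.

## 4 Greedy compression is optimal up to a sharp threshold

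We now use the model of Section 2.3. The three theorems of this section share the following quantifiers.

> For every choice of subspaces, $p>0$ and $\eta\in(0,1)$, there are $\kappa>0$ and $\lambda_0<\infty$ such that, with probability tending to one as $N\to\infty$, the conclusions hold simultaneously for all $\lambda\in[\lambda_0,N^{1/D}]$, all observations satisfying (3), and all ways of breaking ties.

We first identify the global optimum.

**Theorem 4.1 (The shortest code is the true segmentation).** *The partition $\{X_1,\dots,X_K\}$ is the unique minimiser of the coding length over all partitions of $X$.*

The constant $\lambda_0$ does not depend on $N$. The objective therefore remains correct at small fixed distortions, where the algorithm collapses. The next result locates the point at which they part.

**Theorem 4.2 (Sharp threshold for ALC).**

1. *If $\lambda s\ge(2+\eta)\log N$, ALC returns $\{X_1,\dots,X_K\}$ and hence attains the global minimum.*
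2. *If $\lambda s\le(2-\eta)\log N$, ALC does not return this partition.*
3. *If $\lambda s_*\le(2-\eta)\log N$, ALC returns the single group $X$.*

The critical distortion is therefore

$$
\epsilon_c^2=\frac{D\sin^2\theta}{2\log N}.
$$

For two subspaces, the output jumps at $\epsilon_c$ from the exact segmentation to a single group.

**The size of the failure.** Take $D$ orthogonal lines with equal class sizes and no noise. At fixed $\lambda\ge\lambda_0$, as $N\to\infty$, ALC pays $\frac D2\log(1+\lambda/D)$ per point. The optimum pays $\frac12\log(1+\lambda)+\log D$. The ratio tends to $D$ as $\lambda$ grows. Returning a single group already achieves ratio $D$ on all unit-norm data, because $\frac12\log(1+\lambda)\le R(A)\le\frac D2\log(1+\lambda)$.

### 4.1 Capping the membership reward restores optimality

Define *capped ALC* by replacing $H(a,b)$ in the merge score (2) with

$$
\widetilde H(a,b)=\min\big\{H(a,b),\ \min(a,b)\,D\log(1+\lambda)\big\}. \tag{5}
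$$

The modified score is used both to select merges and to stop. It requires no knowledge of the subspaces.

**Theorem 4.3 (Optimality of capped ALC).** *Capped ALC returns $\{X_1,\dots,X_K\}$, the global minimiser of the original objective, throughout the range $\lambda_0\le\lambda\le N^{1/D}$.*

## 5 Discussion and scope

**Why is the collapse not seen in practice?** By Theorem 4.2, it begins near $N=\exp(\lambda s/2)$. This is far beyond practical sample sizes when the distortion is small relative to the angles, but it falls rapidly as the angles shrink. The constant in Theorem 3.1 is much larger, and we have not optimised it.

**Very small distortions.** Some polynomial upper limit on $\lambda$ is necessary for recovery. Suppose that the data are noiseless and all dimensions are at least two. With high probability, every pair of points has $t=1-\langle x,y\rangle^2\ge N^{-5}$. The determinant in (1) for that pair is $1+\lambda+\lambda^2t/4$, so its gain is at most $-\log\lambda+\frac52(D+2)\log N+O(1)$. ALC therefore makes no merge when $\lambda\ge N^{3(D+2)}$. We do not determine the best exponent.

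**Scope of the model.** Section 4 keeps the subspaces fixed as $N$ grows and requires the noise to be a small constant multiple of the distortion. It does not cover outliers or subspaces that share a line. Theorem 3.1 covers both, provided that the data are bounded.

## 6 Conclusion

For noisy samples from subspaces that meet only at the origin, the lossy coding length identifies the true segmentation. Greedy merging finds it only while the membership reward $\log N$ stays below the cost $\lambda s/2$ of the nearest foreign point. At fixed distortion, the reward eventually causes collapse on all bounded data. Capping it restores exact recovery in the subspace model.

## Appendix overview

Appendix A reviews related work. Appendix B.1 proves Theorem 3.1. Appendices B.2 and B.3 establish two lemmas about the subspace model. Appendix B.4 proves Theorem 4.1. Appendices B.5 and B.6 follow the greedy trajectory and prove Theorems 4.2 and 4.3.

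## A Related work

### A.1 Coding-rate objectives

The closest work is Ma et al. (2007), which introduces (1) and ALC. It uses concavity to show that deterministic assignments are asymptotically as good as probabilistic ones, and studies the greedy procedure by simulation. Tabor and Spurek (2014) develop a related cross-entropy criterion.

Yu et al. (2020) and Wang et al. (2024, 2026) analyse rate reduction when the partition is given and the features are optimised. In our problem the features are given and the partition is unknown.

Zhou et al. (2026) show in a two-class model that contamination of weight $\delta$ changes the coding rate by only $O(\delta)$ at fixed precision. They apply this to prediction under distribution shift. Equation (6) below uses a general form of this estimate, set against a membership reward of order $\delta\log(1/\delta)$.

### A.2 Subspace clustering and agglomerative methods

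Fixed subspaces with uniformly sampled points form the semi-random model of Soltanolkotabi and Candès (2012). Recovery guarantees in this model are known for sparse regression, thresholding (Heckel and Bölcskei, 2015) and greedy neighbourhood selection (Park et al., 2014). These results allow growing dimensions, but concern other algorithms and do not address the coding length.

Großwendt et al. (2019) analyse Ward's method, whose objective has no membership term. The preference of such terms for large clusters is familiar from Bayesian nonparametrics (Wallach et al., 2010). Theorem 3.1 shows that greedy merging turns this preference into collapse even when the global optimum is correct.

## B Proofs of the main results

### B.1 Universal collapse

*Proof of Theorem 3.1.* All constants in this proof depend only on $(\mathcal T,F,G)$. Rescale the norm so that $\mathcal T$ has diameter at most one.

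**Step 1: Bound the gain.** For groups of sizes $a$ and $b$, the gain is

$$
H(a,b)-\big[(a+b)F(t_{A\cup B})-aF(t_A)-bF(t_B)\big]+\big[G(t_A)+G(t_B)-G(t_{A\cup B})\big].
$$

Let $L$ be a common Lipschitz constant. The first bracket is nonnegative and at most $2L\frac{ab}{a+b}\|t_A-t_B\|$. The second lies between $-L\|t_A-t_B\|$ and $2\max G$. Hence, for a constant $C\ge1$ fixed throughout this proof,

$$
H(a,b)-C\min(a,b)\|t_A-t_B\|\ \le\ g(A,B)\ \le\ H(a,b)+C. \tag{6}
$$

The function $H$ increases in each argument. It satisfies $H(b,b)=2b\log2$ and $b\log(a/b)\le H(a,b)\le(a+b)\log2$.

**Step 2: Few large groups of comparable size coexist.** Divide $\mathcal T$ into finitely many cells of diameter at most $1/(10C)$. The *scale* of $A$ is the power $y$ of $3/2$ with $y\le|A|<3y/2$. Its *type* consists of its scale and the cell containing $t_A$.

By (6), two groups of the same type have gain at least $(2\log2-0.1)y\ge1.28y$. A merge that creates a group of scale $y$ has gain at most $1.04y+C$.

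Call a group *small* if its size is below $b_0=8C$, and *large* otherwise. A large group has $y>5C$, so $1.28y>1.04y+C$. Three large groups of one type can therefore never coexist. When the last of them was created, merging the other two would have been strictly better.

**Step 3: Eventually small groups stop merging with each other.** If $|A|\ge b_0e^C$ and $B$ is small, (6) gives

$$
g(A,B)\ge\log(|A|/b_0)-C. \tag{7}
$$

Two small groups have gain at most $2b_0+C$. Choose a constant $m_0$ such that the right side of (7) exceeds $2b_0+C$ whenever $|A|\ge m_0$.

Suppose that the algorithm stops before any group reaches size $m_0$. Its groups then have distinct types and bounded sizes, so $N$ is bounded and the theorem holds.

Otherwise, consider the first time a group reaches size $m_0$. All sizes are then below $2m_0$, so Step 2 bounds the number of large groups by a constant $n_0$. From this time on, two small groups never merge, and the algorithm cannot stop while a small group remains.

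Every later merge is thus an *absorption* of a small group by a large one, or a *fusion* of two large groups. There are at most $n_0$ fusions.

**Step 4: Two large groups cannot both keep growing.** Consider a stretch of absorptions. Suppose that initially all large groups but one have size at most $\beta$. While small groups remain, define the *offer* of a large group as its maximal gain with a small group.

Follow any two large groups $P$ and $Q$ through the stretch. Initially, the smaller of their offers is at most $H(\beta,b_0)+C$. This minimum never increases:

- If $P$ absorbs a group, its offer was maximal, so the minimum equalled the offer of $Q$. That offer cannot increase, because $Q$ is unchanged and has fewer candidates. The case of $Q$ is symmetric.
- If a third group absorbs, neither offer increases.

By (7), one of $P,Q$ has size at most $b_0\exp(H(\beta,b_0)+2C)$ for as long as a small group remains. The final absorption adds fewer than $b_0$ points. Since $P,Q$ were arbitrary, the second-largest size stays bounded by a function of $\beta$.

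**Step 5: Conclude.** A fusion at most doubles the second-largest size. Starting from $\beta=2m_0$ and applying Step 4 at most $n_0+1$ times therefore bounds this size by a constant. At termination there are no small groups and at most $n_0$ large ones. The number of points outside the largest group is thus bounded. ∎

### B.2 Geometry of a single class

We now work in the model of Section 2.3, with $\lambda_0\le\lambda\le N^{1/D}$. Positive constants $c,C,r$ depend only on the subspaces and $p$, and $c,C$ may change between occurrences. We take $\kappa\le1$ sufficiently small, then $\lambda_0\ge\max(D,3)$ sufficiently large, and finally $N$ sufficiently large.

Put $R_1=\frac12\log(1+\lambda)$. Since $\operatorname{tr}M_A=1$, every group satisfies $R_1\le R(A)\le DR_1\le D\log\lambda$. Define

$$
\Sigma_A=\sigma^2I+M_A,\qquad q_A(x)=x^\top\Sigma_A^{-1}x,\qquad e_A=\operatorname{tr}(\Sigma_A^{-1}M_A)\le D.
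$$

Thus $e_A$ is the mean of $q_A$ over $A$. A superscript $\circ$ denotes the same quantity computed from the clean points.

**Effect of noise.** By Minkowski's inequality, $(v^\top\Sigma_Av)^{1/2}$ and $(v^\top\Sigma_A^\circ v)^{1/2}$ differ by at most $\kappa\sigma\|v\|$. Both are at least $\sigma\|v\|$. Hence $(1+\kappa)^{-2}\Sigma_A^\circ\preceq\Sigma_A\preceq(1+\kappa)^2\Sigma_A^\circ$. Also, $\sqrt{q_A}$ is a norm bounded by $\|\cdot\|/\sigma$. For every group $A$ and every data point $x_i$, it follows that

$$
|R(A)-R^\circ(A)|\le D\kappa,\qquad \sqrt{q_A(x_i)}\le(1+\kappa)\sqrt{q_A^\circ(z_i)}+\kappa. \tag{8}
$$

The second inequality also holds with clean and observed quantities exchanged.

**The sampling event.** Let $P_k$ be the uniform law on the sphere of $S_k$, and $\widehat P_k$ the empirical law of its clean points. Sets defined by one quadratic inequality form a class of finite VC dimension. The Vapnik–Chervonenkis relative deviation bounds (Boucheron et al., 2005, Theorem 5.1) show that, with probability tending to one, all such sets $E$ and all $k$ satisfy

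$$
|\widehat P_k(E)-P_k(E)|\le C\sqrt{\frac{P_k(E)\log N}{N}}+C\frac{\log N}N. \tag{9}
$$

All remaining arguments are deterministic on this event.

**Lemma B.1.** *For every class $X_k$ and nonempty $A\subseteq X_k$, with $u=|A|/N_k$:*

*(a) Each point of $X_k$ has at least $\sqrt N$ other points of $X_k$ within distance $3\kappa\sigma$.*

*(b) If $A\ne X_k$, some $x\in X_k\setminus A$ has $q_A(x)\le r$.*

*(c) $R(A)-\log u\ge R(X_k)+c(1-u)$.*

*Proof.* Write $d=\dim S_k$, so that $d\le D-1$.

**Step 1: Near neighbours.** A cap of radius $\kappa\sigma$ has probability at least $c(\kappa\sigma)^{d-1}$, and $\sigma^{d-1}\ge N^{-1/2+1/D}$. Equations (9) and (3) give (a).

**Step 2: Count points in ellipsoids.** Let $\Sigma$ be the restriction of $\Sigma_A^\circ$ to $S_k$, and put $v=\sqrt{\det\Sigma}$. Then

$$
R^\circ(A)=\tfrac d2\log\lambda+\log v,\qquad v\ge(dN)^{-1/2},\qquad e_A^\circ\le d.
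$$

Moreover, $\Sigma$ belongs to the compact set $\mathcal S=\{\Sigma\succeq0:1\le\operatorname{tr}\Sigma\le2\}$.

For $z\sim P_k$, the vector $y=\Sigma^{1/2}z/\|\Sigma^{1/2}z\|$ has density $v^{-1}(y^\top\Sigma^{-1}y)^{-d/2}$ with respect to $P_k$. This is the angular central Gaussian density (Tyler, 1987). Put $Q=1/(z^\top\Sigma z)=y^\top\Sigma^{-1}y$. Changing variables gives

$$
P_k(q_A^\circ<t)=v\,V_t(\Sigma),\qquad V_t(\Sigma):=\mathbb E\big[Q^{d/2}\mathbf 1\{Q<t\}\big]\le t^{d/2}.
$$

By (9), uniformly over $A$ and over $t$ in any fixed bounded interval,

$$
\widehat P_k(q_A^\circ<t)=v\,\big(V_t(\Sigma)+o(1)\big). \tag{10}
$$

**Step 3: Find a remaining point.** The function $V_t$ is defined on all of $\mathcal S$, with integrand zero when $Q=\infty$. It is lower semicontinuous by Fatou's lemma.

If $\Sigma\in\mathcal S$ is singular, then $V_t(\Sigma)\to\infty$ as $t\to\infty$. Indeed, $Q$ is finite almost surely, $Q\ge1/(2\alpha^2)$ at angle $\alpha$ from a null vector, and $\int_0^1\alpha^{-d}\alpha^{d-2}\,d\alpha$ diverges.

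The sets

$$
\{\Sigma\in\mathcal S:\ \Sigma\succ I/t\ \text{ or }\ V_t(\Sigma)>3(2d)^{d/2}\}
$$

are therefore open in $\mathcal S$, increase with $t$, and cover $\mathcal S$. By compactness, one of them equals $\mathcal S$. Let its parameter be $t_0$.

If $\Sigma\succ I/t_0$, every point of the class has $q_A^\circ<t_0$. Otherwise, by (10), at least $N_kv(3(2d)^{d/2}-o(1))$ points do. By Markov's inequality, at least half of $A$ has $q_A^\circ<2d$. Thus (10) also gives $|A|\le2N_kv((2d)^{d/2}+o(1))$.

In both cases, some point of $X_k\setminus A$ has $q_A^\circ<t_0$. Equation (8) gives (b).

**Step 4: Prove (c) for nearly isotropic groups.** Choose a constant $\omega>0$ such that $\|\Sigma-I/d\|<\omega$ implies $|q_A^\circ-d|\le1/4$ on the sphere of $S_k$. In this case, (8) gives $|q_A-d|\le1/2$ on $X_k$.

There is nothing to prove if $u=1$. Otherwise, concavity gives

$$
R(X_k)-R(A)\le\frac{1-u}2\operatorname{tr}\big(\Sigma_A^{-1}(M_{X_k\setminus A}-M_A)\big)\le\frac{1-u}2.
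$$

Since $-\log u\ge1-u$, (c) follows.

**Step 5: Prove (c) for the remaining groups.** Let $\varphi(q)=(1+(d-q)/2)_+$. By strict convexity of $q^{-d/2}$, we have $\varphi(q)(q/d)^{d/2}\le1$, with equality only at $q=d$. The function

$$
\Omega(\Sigma)=\mathbb E\big[\varphi(Q)(Q/d)^{d/2}\big]
$$

is continuous on $\mathcal S$ by dominated convergence, and equals one only at $\Sigma=I/d$. Hence $\Omega\le e^{-3c_1}$ on $\{\|\Sigma-I/d\|\ge\omega\}$, for a constant $c_1>0$.

The mean of $\varphi(q_A^\circ)$ over $A$ is at least one, because $e_A^\circ\le d$. Also $\varphi(q)=\frac12\int_0^{d+2}\mathbf 1\{q<t\}\,dt$. Integrating (10) gives

$$
u\le\int\varphi(q_A^\circ)\,d\widehat P_k=d^{d/2}v\,\big(\Omega(\Sigma)+o(1)\big)\le d^{d/2}v\,e^{-2c_1}.
$$

Thus $R^\circ(A)-\log u\ge\frac d2\log(\lambda/d)+2c_1$. The arithmetic–geometric mean inequality gives

$$
R^\circ(X_k)\le\tfrac d2\log(1+\lambda/d)\le\tfrac d2\log(\lambda/d)+\frac{d^2}{2\lambda}.
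$$

By (8), $R(A)-\log u-R(X_k)\ge2c_1-d^2/(2\lambda)-2D\kappa\ge c_1$. ∎

### B.3 The cost of mixing classes

**Lemma B.2.** *Fix $T\ge1$ and $\rho\in(0,1)$, and let $\kappa$ be small and $\lambda_0$ large in terms of them. Let $A\subseteq X_k$ and $B\subseteq X\setminus X_k$ be nonempty, with $\delta=|B|/(|A|+|B|)\le1-\rho$. Then*

$$
J(A,B)\ge T\min\{\delta\log\lambda,1\}. \tag{11}
$$

*If $\delta\le\lambda^{-2}$, then also*

$$
J(A,B)\ge(1-\rho)\,\delta\lambda s/2. \tag{12}
$$

*Proof.*

**Step 1: Restrict to $S_k^\perp$.** Let $U$ and $W$ be the compressions of $\lambda M_A$ and $\lambda M_B$ to $S_k^\perp$. By (3), $U\preceq\kappa^2I$ and $\lambda(\sqrt s-\kappa)^2\le\operatorname{tr}W\le\lambda$.

A log-determinant is the sum of the log-determinants of a principal block and its Schur complement. The latter is a concave function of the matrix. Discarding its nonnegative Jensen gap gives

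$$
2J\ge\log\det\big(I+(1-\delta)U+\delta W\big)-(1-\delta)\log\det(I+U)-\delta\log\det(I+W).
$$

The matrix $Y=I+(1-\delta)U$ satisfies $\log\det Y\ge(1-\delta)\log\det(I+U)$ and $Y\preceq(1+\kappa^2)I$. Let $\nu_i$ be the eigenvalues of $W/(1+\kappa^2)$. Factoring $Y$ out of the first determinant yields

$$
2J\ge\sum_i\Big[\log(1+\delta\nu_i)-\delta\log\big(1+(1+\kappa^2)\nu_i\big)\Big]. \tag{13}
$$

Here $\sum_i\nu_i\ge\lambda s'$, where $s'=(\sqrt s-\kappa)^2/(1+\kappa^2)$.

**Step 2: Small contamination.** Equation (13) implies

$$
2J\ge\log(1+\delta\lambda s')-2\delta D\log\lambda.
$$

For $\delta\le\lambda^{-2}$, the first term is at least $\delta\lambda s'(1-1/\lambda)$. Since $s'\to s$ as $\kappa\to0$, this proves (12).

For $\delta\le\delta_0:=1/(4T+4D)$, concavity shows that the first term is at least

$$
\frac{\delta}{\delta_0}\log(1+\delta_0\lambda s')\ge\frac{\delta}{2\delta_0}\log\lambda.
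$$

Hence $J\ge T\delta\log\lambda$.

**Step 3: Large contamination.** The quantity $\log(1+\delta\nu)-\delta\log(1+\nu)$ is nonnegative. It is also at least $\log\delta+(1-\delta)\log(1+\nu)$. Apply the second bound to the largest eigenvalue and the first to the others. For $\delta_0<\delta\le1-\rho$, Equation (13) gives

$$
2J\ge\log\delta_0+\rho\log(1+\lambda s'/D)-D\kappa^2\ge2T.
$$

This completes the proof of (11). ∎

Below we fix $\rho\le p$ with $(1-\rho)/2>1/(2+\eta)$. We take $T$ large compared with the constants $C$, none of which depends on $T$.

### B.4 The global minimiser

*Proof of Theorem 4.1.* Give each point of class $k$ the price $\ell(X_k)/N_k$. We show that $\ell(A)$ strictly exceeds the total price of $A$ unless $A$ is a class. Summing over the groups of a partition then proves the theorem.

**Step 1: Decompose the excess.** Put $A_k=A\cap X_k$, $u_k=|A_k|/N_k$ and $w_k=|A_k|/|A|$. Relabel so that $w_1$ is largest, and set

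$$
\delta=1-w_1\le1-1/K\le1-\rho,\qquad \xi=\delta+1-u_1.
$$

Then $\xi=0$ exactly when $A$ is a class. For nonempty $A_k$, let $\tau_k=R(A_k)-\log u_k-R(X_k)$. Lemma B.1(c) gives $\tau_k\ge c(1-u_k)$.

By (1), the excess of $\ell(A)$ over its price is $|A|\,Z_1+D\,Z_2$, where

$$
Z_1=\Big[R(A)-\sum_kw_kR(A_k)\Big]-\sum_kw_k\log\frac1{w_k}+\sum_kw_k\tau_k,
$$

$$
Z_2=R(A)-\sum_ku_kR(X_k).
$$

The sums run over nonempty parts.

**Step 2: Show that $Z_1\ge c\xi$.** If $\delta=0$, then $Z_1=\tau_1$ and the claim holds. Otherwise, concavity shows that the bracket in $Z_1$ is at least $J(A_1,A\setminus A_1)$.

If $\delta\log\lambda\ge1$, Equation (11) gives $Z_1\ge T-\log K+w_1\tau_1$.

If $\delta\log\lambda<1$, use $u_k\le w_k/p$ to obtain $\tau_k\ge\log(1/w_k)-C\log\lambda$ for $k\ne1$. Since $w_1\log(1/w_1)\le\delta$, Equation (11) gives $Z_1\ge(T-C)\delta\log\lambda+w_1\tau_1$.

In both cases, $Z_1\ge\delta+\tau_1/K\ge c\xi$.

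**Step 3: Control $Z_2$.** If $u_1\le1/2$, then $\xi\ge1/2$ and $Z_2\ge-C|A|(\log\lambda)/N$. The excess is positive for large $N$.

If $u_1>1/2$, then $|A|\ge pN/2$. Concavity and $\tau_1\ge0$ give

$$
R(A)\ge(1-\delta)R(A_1)\ge R(X_1)-2(1-u_1)-C\delta\log\lambda.
$$

Also $\sum_{k\ne1}u_k\le\delta/p$. Hence $Z_2\ge-C\xi\log\lambda$, and the excess is at least $\xi(cN-C\log\lambda)$. This is positive whenever $\xi>0$. ∎

### B.5 The greedy trajectory

Consider merging a group $A$ of size $m$ with a singleton $x$. Put $\Delta=R(A\cup\{x\})-R(A)$. We compare such merges through the shifted gain

$$
\gamma(A,x):=g(A,\{x\})-DR_1=H(m,1)-\big(R(A)-R_1\big)-(m+1+D)\Delta. \tag{14}
$$

We will use

$$
H(m,1)\ge1+\log m,\qquad \Delta\le\frac{q_A(x)-e_A}{2(m+1)}. \tag{15}
$$

The second inequality is the tangent bound for $\log\det$. For two singletons, $\Delta\ge0$, so

$$
\gamma(\{y\},x)\le2\log2. \tag{16}
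$$

Call a class *complete* if it is a group of the current partition.

**Lemma B.3.** *Suppose that the current partition consists of complete classes and singletons, with at least one singleton. Unless it first makes a merge involving one of those complete classes, ALC assembles one further class, one point at a time, and makes no other merge meanwhile. The same holds for capped ALC.*

*Proof.*

**Step 1: A group prefers its own class.** Let $A\subsetneq X_k$ be nonempty. By the matrix determinant lemma, $\Delta$ is a strictly increasing function of

$$
x^\top\Big(\sigma^2I+\frac m{m+1}M_A\Big)^{-1}x\ \in\ [q_A(x),\,2q_A(x)].
$$

Some point of $X_k\setminus A$ has $q_A\le r$, by Lemma B.1(b). A point of another class has $q_A^\circ\ge\lambda s$, and hence $q_A>2r$ by (8). Every best point to add therefore belongs to $X_k$. By (15), it has $(m+1+D)\Delta\le C$.

In particular, a best pair of singletons lies within one class $X_k$. View it as the first step of a chain $A_1\subset A_2\subset\cdots$, where $|A_m|=m$ and each step adds a best remaining point. By (16), it suffices to show that the first step has $\gamma>0$ and every later step has $\gamma>2\log2$.

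**Step 2: Sizes $m\le\sqrt N$.** Some $y\in A_m$ has $q_{A_m}(y)\le e_{A_m}$. By Lemma B.1(a), some $x\in X_k\setminus A_m$ lies within $3\kappa\sigma$ of $y$. Thus

$$
q_{A_m}(x)\le\big(\sqrt{e_{A_m}}+3\kappa\big)^2\le e_{A_m}+C\kappa.
$$

The best point therefore has $\Delta\le C\kappa/(m+1)$. Summing over earlier steps gives $R(A_m)-R_1\le C\kappa\log m$. Equation (14) yields

$$
\gamma\ge(1-C\kappa)\log m+1-C\kappa.
$$

For small $\kappa$, this is positive at $m=1$. It exceeds $2\log2$ for $m\ge2$, because $1+\log2>2\log2$.

**Step 3: Sizes $m>\sqrt N$.** Since $\dim S_k\le D-1$, Equation (8) gives

$$
R(A_m)-R_1\le\frac{D-2}2\log(1+\lambda)+D\kappa\le\Big(\frac12-\frac1D\Big)\log N+C.
$$

Hence $\gamma\ge\frac1D\log N-C>2\log2$.

**Step 4: The capped score.** The cap depends only on group sizes, so Step 1 and (16) are unchanged. When the cap is inactive, Steps 2 and 3 apply. When it is active, the reward is $2DR_1$. Since $R(A_m)\le DR_1$, the shifted score is then at least $DR_1-C>2\log2$. ∎

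### B.6 The threshold and the capped algorithm

*Proof of Theorem 4.2(1) and Theorem 4.3.* We show that merging a complete class $X_k$ with any nonempty $B\subseteq X\setminus X_k$ has negative score. By Lemma B.3, the algorithm then completes the classes one after another and stops.

Put $n=N_k+|B|$ and $\delta=|B|/n$, so that $1/N\le\delta\le1-\rho$. Write $\psi=n\min\{\delta\log\lambda,1\}$, which is at least $\log\lambda$. The last term of (2) is at most $C\log\lambda$. Also,

$$
H(N_k,|B|)\le n\min\{\delta\log(e/\delta),\ \log2\}.
$$

**Step 1: The capped score, or $\delta\ge\lambda^{-2}$.** The capped reward is at most $2D\psi$ for every $\delta$. The uncapped reward is at most $3\psi\le2D\psi$ when $\delta\ge\lambda^{-2}$. In both cases, (11) bounds the score by

$$
-(T-2D)\psi+C\log\lambda<0.
$$

This proves Theorem 4.3.

**Step 2: The uncapped score with $\delta<\lambda^{-2}$.** Assume $\lambda s\ge(2+\eta)\log N$. The reward is at most $|B|(1+\log N)$, so (12) gives

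$$
g(X_k,B)\le|B|\left[1-\Big(\frac{1-\rho}2-\frac1{2+\eta}\Big)\lambda s\right]+C\log\lambda.
$$

By the choice of $\rho$, this is negative for large $\lambda$. This proves Theorem 4.2(1). ∎

*Proof of Theorem 4.2(2) and (3).* In both cases, $\lambda=O(\log N)$. Call classes $j\ne k$ *adjacent* if $\lambda s_{jk}\le(2-\eta)\log N$.

**Step 1: Close points.** Call a point of class $j$ *close to $S_k$* if its clean point $z$ satisfies

$$
\operatorname{dist}(z,S_k)^2<(1+\eta/8)s_{jk}.
$$

This condition defines a nonempty open subset of the sphere of $S_j$. By (9), there is a fixed $\zeta\in(0,1)$ such that, for all $j\ne k$, more than $\zeta N_j$ points of class $j$ are close to $S_k$.

**Step 2: A large group attracts close points.** Say that $A$ *covers* class $k$ if it contains at least $\zeta N_k$ of its points. By (9), there is a fixed $\alpha>0$ such that every slab $\{|\langle w,z\rangle|<\alpha\}$, with $w$ a unit vector of $S_k$, contains at most $\zeta N_k/2$ clean points of that class.

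If $A$ covers class $k$, it follows that $M_A^\circ\succeq(\zeta p\alpha^2/2)\,\Pi_k$, where $\Pi_k$ projects onto $S_k$. Consequently, for every unit vector $z$,

$$
q_A^\circ(z)\le\lambda\operatorname{dist}(z,S_k)^2+O(1).
$$

Let $x\notin A$ either belong to class $k$, or belong to an adjacent class and be close to $S_k$. Its clean point has $q_A^\circ\le(2-3\eta/4)\log N+O(1)$. For small $\kappa$, Equation (8) gives $q_A(x)\le(2-\eta/2)\log N$.

Since $|A|\ge\zeta pN$ and $R(A)=O(\log\log N)$, Equations (14) and (15) yield

$$
\gamma(A,x)\ge\big(\eta/4-o(1)\big)\log N>2\log2. \tag{17}
$$

**Step 3: Recovery fails.** Assume $\lambda s\le(2-\eta)\log N$, so that some two classes are adjacent. Suppose that ALC returns the true partition. It then never merges a complete class with another group, and Lemma B.3 describes its whole run.

When the first of the two adjacent classes is completed, the other still consists of singletons. By (17) and (16), adding one of its close points to the completed class has positive gain and beats every pair of singletons. The next merge therefore involves a complete class. This contradiction proves (2).

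**Step 4: All points merge.** Assume $\lambda s_*\le(2-\eta)\log N$, so that the adjacency graph is connected. By Lemma B.3, ALC first assembles one class. At that time there is a single non-singleton group $A$, and it covers a class.

Suppose that this remains true and that $A\ne X$. If a covered class has a point outside $A$, that point satisfies (17). Otherwise some class is uncovered. By connectivity, an uncovered class is then adjacent to a covered one. By Step 1, it has a close point outside $A$, which satisfies (17).

In either case, (16) shows that the next merge adds a singleton to $A$. By induction, the algorithm ends with $A=X$. This proves (3). ∎
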